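# Second-order multiplier rules for smoothly moving sets under the set criterion: a sharp dimension threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** Taa's Fritz John rules for set-valued optimization assume that a derivative of the data has a convex image. We determine how far this assumption can be removed for compact-valued Lipschitzian maps with finite-dimensional image spaces whose values are, locally, $C^2$ deformations of a fixed set of arbitrary shape. Over convex sets of tangent directions, the first-order and asymptotic second-order rules then hold in every dimension. The parabolic second-order rule holds throughout this class if and only if the objective and constraint spaces both have dimension at most two. We measure the loss in higher dimensions by comparing the values along a parabola at times $\rho t$ and $t$, instead of $0$ and $t$. For an image space of dimension $m\ge2$, the least $\rho$ that guarantees the rule is $1-2/m$, for every pointed closed convex ordering cone with nonempty interior.

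**Keywords** Set criterion · Second-order directional derivatives · Fritz John multipliers · Hidden convexity

**Mathematics Subject Classification** 49J53 · 54C60 · 90C46

## 1 Introduction

Under the set criterion of Kuroiwa [14], feasible points are compared through their whole image sets. First-order optimality conditions for this criterion have been obtained in several ways. Jahn [12] used a difference of sets, Ha [10] a Hausdorff-type distance, and Burlică, Durea and Strugariu [6] the excess of one set over another. Dual conditions are given in [1, 5], and higher-order conditions for strict efficiency in [11]. Taa [16] extended the derivatives of [6] to second order and proved parabolic, asymptotic and first-order Fritz John rules [16, Propositions 7, 8 and Corollary 1]. Each rule assumes that a derivative maps a tangent set onto a convex set. In [16] this is checked for cone-convex maps and for smooth single-valued maps. A related difficulty arises in scalar problems with a nonconvex constraint set. There Gfrerer, Ye and Zhou [9] modify the support function, pass to convex subsets of the second-order tangent set, or assume nondegeneracy.

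Our aim is to find out how far the convexity assumption of [16] can be removed. The parabolic rule is easily broken by letting an image point split into two branches (Example 2). We ask whether the shape of the values alone can break it. We therefore consider compact-valued Lipschitzian maps, with finite-dimensional image spaces, that *move smoothly*: locally, their values are $C^2$ deformations of one set, on which no regularity is imposed (Definition 4). For these maps, and for convex sets of tangent directions, we prove the following.

- The first-order and asymptotic rules hold in every dimension. The parabolic rule holds when both image spaces have dimension at most two (Proposition 4).
- In dimension $m\geq3$ the parabolic rule fails for every pointed closed convex ordering cone with nonempty interior. We place Taa's derivative in a decreasing family $D^2_\rho$, $0\le\rho<1$, as the member $\rho=0$. The rule is valid throughout the class exactly when $\rho\ge1-2/m$, with the same condition in the constraint space (Corollary 1). The extremal example is a dilating unit ball of $\ell_{1/2}^m$.
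- For the cone $\mathbb R^m_+$, every set $\mathbb R\times(E+\mathbb R^{m-1}_+)$, with $E$ nonempty and compact, that obeys Taa's primal necessary condition occurs as his second-order derivative at a minimal point (Proposition 6).

The positive results rest on concatenating small displacements, as in the usual proof that the Clarke tangent cone is convex. Frankowska [7, 8] used concatenation and Carathéodory's theorem to convexify high-order variations of reachable sets up to a factor depending on the dimension. Such factors are also classical for $p$-convex sets [15], and control variations that cannot be summed appear in [3]. What we add is the link with excess derivatives, the exact factor $m-1$, valid also at zeros of the vector field involved, and its optimality for multiplier rules.

Section 2 contains definitions and a localization lemma. Convexity properties of the derivatives are proved in Sect. 3, and the multiplier rules in Sect. 4. Section 5 shows that the threshold is sharp.

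## 2 Preliminaries

Let $X$ be a real normed space, and let $Y$, $Z$ be real normed spaces of finite dimensions $m,m'\ge1$. They are ordered by pointed closed convex cones $C\subset Y$ and $Q\subset Z$ with nonempty interiors, whose positive dual cones are $C^+$ and $Q^+$. We write $\mathbb B$ for the closed unit ball, $d(y,A)$ for the distance from $y$ to $A$, and $e(A_1,A_2):=\sup_{y\in A_1}d(y,A_2)$ for the excess.

Throughout, $F:X\rightrightarrows Y$ and $G:X\rightrightarrows Z$ have nonempty compact values and are Lipschitzian at $\bar x$. For $F$ this means that $e(F(x_1),F(x_2))\le L\|x_1-x_2\|$ for some $L$ and all $x_1,x_2$ near $\bar x$. For $S\subset X$, the feasible set is
$$B:=\{x\in S: G(x)\cap-Q\ne\emptyset\}.$$

**Definition 1** A point $\bar x\in B$ is a *local weak $l$-minimal point* of $F$ on $B$ if $F(\bar x)\not\subset F(x)+\operatorname{int}C$ for all $x\in B$ near $\bar x$.

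**Definition 2** Let $v\in X$. The set $K^2(S,\bar x,v)$ consists of all $w$ such that $\bar x+t_nv+t_n^2w_n\in S$ for some $t_n\downarrow0$ and $w_n\to w$. The set $K''(S,\bar x,v)$ is defined in the same way with $t_ns_n$ in place of $t_n^2$, where $s_n\downarrow0$ and $t_n/s_n\to0$. For $v=0$, both sets equal the contingent cone $K(S,\bar x)$.

For a closed convex cone $P\subset Y$, put $\operatorname{Epi}_PF(x):=F(x)+P$. In this section and the next,
$$\Gamma:=\operatorname{Epi}_PF,\qquad A:=\Gamma(\bar x).$$
The cases of interest are $P=\{0\}$ and $P=C$, and everything applies equally to $G$. The values of $\Gamma$ are closed. For $p=(h,k)\in X\times Y$ we abbreviate
$$\Gamma[p]:=\Gamma(\bar x+h)-k.$$

**Definition 3** (see [6, 16]) Let $\nu=(v,v')$ and $\omega=(w,w')$ belong to $X\times Y$.

1. $v'\in D\Gamma(\bar x)(v)$ if $e(A,\Gamma[t\nu])=o(t)$ as $t\downarrow0$.
2. $w'\in D^2\Gamma(\bar x,v,v')(w)$ if $e(A,\Gamma[t\nu+t^2\omega])=o(t^2)$ as $t\downarrow0$.
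3. $w'\in D''\Gamma(\bar x,v,v')(w)$ if $e(A,\Gamma[t\nu+ts\omega])=o(ts)$ as $t,s\downarrow0$ and $t/s\to0$.

These are the derivatives $D_{H_-}$, $D^2_{H_-}$ and $D''_{H_-}$ of [16]. The direction in $X$ is also perturbed there, which makes no difference for Lipschitzian maps. Note that $D''\Gamma(\bar x,0,0)=D\Gamma(\bar x)$.

**Definition 4** The map $\Gamma$ *moves smoothly* at $\bar x$ if, for each $a\in F(\bar x)$, there is a $C^2$ map $\Psi$ from a neighborhood of $(\bar x,a)$ into $Y$ such that, on this neighborhood,
$$\Psi(\bar x,y)=y,\qquad y\in\Gamma(x)\iff\Psi(x,y)\in A.$$
We call $\Psi$ a *chart* at $a$.

**Example 1** (a) Let $F(x)=f(x)+r(x)\Omega$, where $\Omega\subset Y$ is compact, $f$ and $r$ are $C^2$, and $r(\bar x)>0$. Then $\Gamma$ moves smoothly for every $P$, with $\Psi(x,y)=f(\bar x)+r(\bar x)(y-f(x))/r(x)$.

(b) Let $F(x)=\Phi(x,\Omega)$, where $\Omega\subset\mathbb R^k$ is compact and $\Phi$ is $C^2$. Suppose that $\Phi(\bar x,\cdot)$ is injective on $\Omega$ and has an injective derivative at each point of $\Omega$. Then $F$ moves smoothly. To obtain a chart, add a variable in a complement of the range of this derivative and apply the inverse function theorem.

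(c) Suppose that near each $(\bar x,a)$ the relation $y\in\Gamma(x)$ reads $\varphi(x,y)\in N$. Here $N\subset\mathbb R^k$ is arbitrary, $\varphi$ is $C^2$, and $\nabla_y\varphi(\bar x,a)$ is onto. The implicit function theorem gives a chart with $\varphi(\bar x,\Psi(x,y))=\varphi(x,y)$.

Fix a chart at $a$ and put $\Psi_p(b):=\Psi(\bar x+h,b+k)$ for $p=(h,k)$. For some $r>0$ and all small $p$, we have $\|\nabla\Psi_p-I\|\le1/2$ on $a+r\mathbb B$. On this ball $\Psi_p$ is therefore injective, and both it and its inverse are $2$-Lipschitzian. By the contraction principle its image contains $\Psi_p(a)+(r/2)\mathbb B$. Moreover, $b\in\Gamma[p]$ if and only if $\Psi_p(b)\in A$. Since $a\in A$, transporting nearest points, first by $\Psi_p^{-1}$ and then by $\Psi_p$, gives
$$\tfrac12d(c,\Gamma[p])\le d(\Psi_p(c),A)\le2d(c,\Gamma[p])\quad\text{for }(p,c)\text{ near }(0,a).\tag{1}$$

**Lemma 1** *Let $\Gamma$ move smoothly at $\bar x$, with a chart chosen at each point of $F(\bar x)$. Let $p_n,p_n'\to0$ and $\varepsilon_n>0$. In each chart write $T_n:=\Psi_{p_n'}\circ\Psi_{p_n}^{-1}$.*

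*(i) If $e(\Gamma[p_n],\Gamma[p_n'])=o(\varepsilon_n)$, then $d(T_nb_n,A)=o(\varepsilon_n)$ whenever $b_n\in A$ and $b_n\to a\in F(\bar x)$.*

*(ii) Otherwise, along a subsequence, there are $b_n\in A$ with $b_n\to a\in F(\bar x)$ and $\liminf\varepsilon_n^{-1}d(T_nb_n,A)>0$.*

*Proof* (i) The points $c_n:=\Psi_{p_n}^{-1}(b_n)$ lie in $\Gamma[p_n]$ and tend to $a$. Apply (1) at $(p_n',c_n)$.

(ii) Since $\Gamma[p_n']+P=\Gamma[p_n']$, the excess is attained at a point $c_n$ of the compact set $F[p_n]$. The Lipschitz property gives $d(c_n,F(\bar x))\to0$. Pass to a subsequence on which $\varepsilon_n^{-1}d(c_n,\Gamma[p_n'])$ is bounded away from zero and $c_n\to a\in F(\bar x)$. Put $b_n:=\Psi_{p_n}(c_n)$ and apply (1). □

## 3 Second-order directional derivatives of smoothly moving sets

We begin by placing $D^2$ in a one-parameter family.

**Definition 5** Let $0\le\rho<1$ and $p(t):=t(v,v')+t^2(w,w')$. The *second-order derivative with delay $\rho$* is defined by
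$$w'\in D^2_\rho\Gamma(\bar x,v,v')(w)\iff e\big(\Gamma[p(\rho t)],\Gamma[p(t)]\big)=o(t^2)\quad(t\downarrow0).$$

This definition involves no chart, and $D^2_0=D^2$. Adding $P$ to both sets does not increase an excess, so each derivative of $F$ is contained in the corresponding derivative of $\operatorname{Epi}_PF$. We put
$$\theta(\rho):=\frac{1-\rho}{1+\rho},\qquad\kappa:=\max\{1,m-1\},\qquad\rho_m:=\max\Big\{0,1-\frac2m\Big\}.$$
Thus $\rho\ge\rho_m$ if and only if $\kappa\theta(\rho)\le1$.

Let $\xi$ be a $C^1$ vector field near a point $a\in A$, and let $\beta:=\frac12\nabla\xi(a)\xi(a)$. Denote by $W(A,a,\xi)$ the set of all $\eta\in Y$ such that
$$d\big(b+t\xi(b)+t^2(\beta+\eta),A\big)=o(t^2)\quad\text{as }t\downarrow0,\ b\to a,\ b\in A.\tag{2}$$
This set is closed, because the left side of (2), divided by $t^2$, is $1$-Lipschitzian in $\eta$.

**Lemma 2** *Let $\eta_1,\dots,\eta_k\in W:=W(A,a,\xi)$, $t_n\downarrow0$, and $b_n\to a$ with $b_n\in A$. Let $\lambda_{n,i}\ge0$ be bounded and put $\Lambda_n:=\sum_i\lambda_{n,i}$. Then*
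$$d\Big(b_n+\Lambda_nt_n\xi(b_n)+t_n^2\Big(\Lambda_n^2\beta+\sum_i\lambda_{n,i}^2\eta_i\Big),A\Big)=o(t_n^2).\tag{3}$$
*In particular, $\lambda W\subset W$ for $0\le\lambda\le1$.*

*Proof* For $k=1$ this follows from (2). Suppose that (3) holds for $k$, and choose $b_n'\in A$ within $o(t_n^2)$ of the point in (3). Then $b_n'\to a$ and, as $\xi$ is $C^1$,
$$\xi(b_n')=\xi(b_n)+2\Lambda_nt_n\beta+o(t_n).$$
Apply (2) at $b_n'$, with $\eta_{k+1}$ and step $\lambda_{n,k+1}t_n$. The coefficient of $t_n^2\beta$ becomes $(\Lambda_n+\lambda_{n,k+1})^2$, which proves (3) for $k+1$.

Let $\eta\in W$. Taking $k$ equal weights $1/k$ gives $\eta/k\in W$, so $0\in W$ by closedness. The weights $\sqrt\lambda$ and $1-\sqrt\lambda$, with the vectors $\eta$ and $0$, now give $\lambda\eta\in W$. □

Suppose that $\Gamma$ moves smoothly, and fix $\nu=(v,v')$. For a chart $\Psi$ at $a\in F(\bar x)$, put
$$\xi(b):=\nabla\Psi(\bar x,b)\nu,\qquad W_a:=W(A,a,\xi),$$
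$$\eta_a(\omega):=\nabla\Psi(\bar x,a)\omega+\tfrac12\nabla^2\Psi(\bar x,a)(\nu,\nu)-\beta.$$
The map $\eta_a$ is affine, and $\eta_a(w,w')=w'+\eta_a(w,0)$.

**Proposition 1** *If $\Gamma$ moves smoothly at $\bar x$, then for any choice of charts and any $\rho\in[0,1)$,*
$$\operatorname{gr}D^2_\rho\Gamma(\bar x,v,v')=\{\omega:\ \eta_a(\omega)\in\theta(\rho)W_a\ \text{ for all }a\in F(\bar x)\}.\tag{4}$$

*Proof* Fix $a$ and $\omega$, and write $\eta:=\eta_a(\omega)$. Taylor's formula gives
$$\Psi_{p(t)}(c)=c+t\xi(c)+t^2(\beta+\eta)+o(t^2)\quad\text{as }(t,c)\to(0,a).\tag{5}$$
Let $t_n\downarrow0$, $b_n\to a$ and $c_n:=\Psi_{p(\rho t_n)}^{-1}(b_n)$. By (5), $c_n=b_n-\rho t_n\xi(a)+o(t_n)$. Hence
$$\xi(c_n)=\xi(b_n)-2\rho t_n\beta+o(t_n).$$
Subtract (5) at $(\rho t_n,c_n)$ from (5) at $(t_n,c_n)$. With $\tau_n:=(1-\rho)t_n$, we obtain
$$\begin{aligned}\Psi_{p(t_n)}(c_n)&=b_n+\tau_n\xi(b_n)+t_n^2\big[(1-\rho^2)(\beta+\eta)-2\rho(1-\rho)\beta\big]+o(t_n^2)\\&=b_n+\tau_n\xi(b_n)+\tau_n^2\big(\beta+\eta/\theta(\rho)\big)+o(\tau_n^2).\end{aligned}$$
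Compare this with (2), and use Lemma 1 with $p_n=p(\rho t_n)$, $p_n'=p(t_n)$ and $\varepsilon_n=t_n^2$. Part (i) gives the inclusion $\subset$ in (4), and part (ii) gives the reverse inclusion. □

**Remark 1** By (4) and Lemma 2, $D^2_\rho\Gamma$ decreases as $\rho$ increases. The delay only rescales the sets $W_a$, which play the role of the curvature term of [4, 13]. It has no effect when these sets are cones. For instance, let $F=\{f\}$ with $f$ of class $C^2$, and let $v'\in\nabla f(\bar x)v+C$. Then, for every $\rho$,
$$D^2_\rho(\operatorname{Epi}_CF)(\bar x,v,v')(w)=\nabla f(\bar x)w+\tfrac12\nabla^2f(\bar x)(v,v)+K(C,v'-\nabla f(\bar x)v).$$

The next result shows that the delay does not empty the derivative of a smoothly moving epigraphical map.

**Proposition 2** *Let $\Gamma=\operatorname{Epi}_CF$ move smoothly at $\bar x$, and let $v'\in D\Gamma(\bar x)(v)$. Then $D^2_\rho\Gamma(\bar x,v,v')(w)\ne\emptyset$ for all $w\in X$ and $\rho\in[0,1)$.*

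*Proof* For $b\in A$ near $a\in F(\bar x)$, (1) gives $d(\Psi_{t\nu}(b),A)=o(t)$. Thus $\xi(b)\in K(A,b)$. By Nagumo's theorem [2], a closed set is locally forward invariant under a locally Lipschitzian vector field that lies in its contingent cones. The flow of $\xi$ equals $b+t\xi(b)+t^2\beta+o(t^2)$ as $(t,b)\to(0,a)$, so $0\in W_a$. Since $A+C=A$, it follows that $C\subset W_a$.

Finitely many charts cover $F(\bar x)$. After shrinking their domains, we may assume that $\eta_a(w,0)$ is bounded in $a$. If $w'$ is a large multiple of an interior point of $C$, then $\eta_a(w,w')\in C\subset\theta(\rho)W_a$ for all $a$. Now apply (4). □

The following lemma is the main step.

**Lemma 3** *For every closed set $A\subset Y$, every $a\in A$ and every $C^1$ vector field $\xi$ near $a$, the set $W:=W(A,a,\xi)$ satisfies*
$$\operatorname{conv}W\subset\kappa W.$$

*Proof* Let $\eta=\sum_i\alpha_i\eta_i$ be a convex combination of points of $W$. Let $t_n\downarrow0$ and $b_n\to a$ with $b_n\in A$. It suffices to prove, along a subsequence, that
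$$d\big(b_n+t_n\xi(b_n)+t_n^2(\beta+\eta/\kappa),A\big)=o(t_n^2).\tag{6}$$
Suppose that $\mu_i\ge0$, $\Lambda\ge\sum_i\sqrt{\mu_i}$ and $\lambda_n\to1$. Use Lemma 2 with weights $\lambda_n\sqrt{\mu_i}$ for the $\eta_i$ and weight $\lambda_n(\Lambda-\sum_i\sqrt{\mu_i})$ for $0\in W$. It gives
$$d\Big(b_n+\lambda_n\Lambda t_n\xi(b_n)+t_n^2\Big(\Lambda^2\beta+\sum_i\mu_i\eta_i\Big),A\Big)=o(t_n^2).\tag{7}$$
Put $\zeta_n:=\xi(b_n)/t_n$. After passing to a subsequence, there are two cases.

*Case (a): $\|\zeta_n\|\to\infty$ and $\zeta_n/\|\zeta_n\|\to\zeta$.* Minimize $\sum_i\mu_i$ subject to
$$\mu_i\ge0,\qquad\sum_i\mu_i\eta_i=\eta/\kappa\quad\text{in }Y/\mathbb R\zeta.$$
This linear program has $m-1$ equality constraints, and $\mu_i=\alpha_i/\kappa$ is feasible. A basic optimal solution has at most $m-1$ nonzero entries and satisfies $\sum_i\mu_i\le1/\kappa$. By the Cauchy–Schwarz inequality, $\sum_i\sqrt{\mu_i}\le1$.

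Write $\eta/\kappa=\sum_i\mu_i\eta_i+r\zeta$, and take $\Lambda:=1$ and $\lambda_n:=1+r/\|\zeta_n\|$. Then
$$\lambda_nt_n\xi(b_n)=t_n\xi(b_n)+t_n^2r\zeta+o(t_n^2),$$
so (7) yields (6).

*Case (b): $\zeta_n\to\zeta\in Y$.* Now $\xi(a)=0$, $\beta=0$ and $t_n\xi(b_n)=t_n^2\zeta+o(t_n^2)$. By (7) with $\lambda_n=1$, it is enough to find $\mu_i\ge0$ and $\Lambda$ with
$$\zeta+\eta/\kappa=\Lambda\zeta+\sum_i\mu_i\eta_i,\qquad\Lambda\ge\sum_i\sqrt{\mu_i}.\tag{8}$$
Let $\Pi$ be the convex cone generated by the vectors $u_i:=\eta_i+\frac\kappa2\zeta$. It is closed, and it contains $u:=\eta/\kappa+\zeta/2$.

Suppose first that $-\zeta=\sum_ir_iu_i$ with $r_i\ge0$. Then $\sum_ir_i\eta_i=-\gamma\zeta$, where $\gamma:=1+\frac\kappa2\sum_ir_i\ge1$. The choice $\mu_i:=\alpha_i/\kappa+Rr_i$ and $\Lambda:=1+R\gamma$ satisfies the equality in (8). It also satisfies the inequality for large $R$, because $\sum_i\sqrt{\mu_i}=O(\sqrt R)$.

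Suppose next that $-\zeta\notin\Pi$. As $\Pi$ is a closed cone, there is a largest $r\ge0$ with $u-r\zeta\in\Pi$. By Carathéodory's theorem,
$$u-r\zeta=\sum_{i\in I}\mu_iu_i,$$
where $\mu_i>0$ and the $u_i$, $i\in I$, are linearly independent. If $|I|=m$, this point would be interior to $\Pi$, contrary to the choice of $r$. Thus $|I|\le m-1\le\kappa$. Set $\mu_i:=0$ outside $I$. The equality in (8) holds with
$$\Lambda:=r+\frac12+\frac\kappa2\sum_{i\in I}\mu_i.$$
The inequality follows by summing $\sqrt{\mu_i}\le\frac\kappa2\mu_i+\frac1{2\kappa}$ over $I$. □

**Proposition 3** *Let $\Gamma$ move smoothly at $\bar x$, and let $(v,v')\in X\times Y$.*

*(i) If $\rho_m\le\rho<1$, then $\operatorname{conv}\operatorname{gr}D^2_\rho\Gamma(\bar x,v,v')\subset\operatorname{gr}D^2\Gamma(\bar x,v,v')$.*

*(ii) If $m\le2$, then $\operatorname{gr}D^2\Gamma(\bar x,v,v')$ is convex.*

*(iii) For every $m$, the graphs of $D''\Gamma(\bar x,v,v')$ and $D\Gamma(\bar x)$ are convex.*

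*Proof* (i) Let $\omega$ belong to the convex hull. Since $\eta_a$ is affine, Proposition 1 and Lemmas 3 and 2 give
$$\eta_a(\omega)\in\theta(\rho)\operatorname{conv}W_a\subset\kappa\theta(\rho)W_a\subset W_a$$
for all $a\in F(\bar x)$. Apply Proposition 1 with delay $0$.

(ii) This is (i) with $\rho=\rho_m=0$.

(iii) Let $\omega_1,\omega_2\in\operatorname{gr}D''\Gamma(\bar x,v,v')$ and $\omega=\alpha\omega_1+(1-\alpha)\omega_2$ with $0<\alpha<1$. Let $t_n,s_n\downarrow0$ with $t_n/s_n\to0$, and let $b_n\to a\in F(\bar x)$ with $b_n\in A$. Put $J:=\nabla\Psi(\bar x,a)$. Since $t_n^2=o(t_ns_n)$,
$$\Psi_{t_n\nu+t_ns_n\omega}(b_n)=b_n+t_n\xi(b_n)+t_ns_nJ\omega+o(t_ns_n),\tag{9}$$
and the same expansion holds for $\omega_1$ and $\omega_2$. Lemma 1(i), with $p_n=0$ and the parameters $(\alpha t_n,s_n)$, provides points
$$b_n'=b_n+\alpha t_n\xi(b_n)+\alpha t_ns_nJ\omega_1+o(t_ns_n)\in A.$$
Apply it again at $b_n'$, with $\omega_2$ and the parameters $((1-\alpha)t_n,s_n)$. As $\xi(b_n')-\xi(b_n)=O(t_n)$, the point (9) lies within $o(t_ns_n)$ of $A$. By Lemma 1(ii), $\omega$ belongs to the graph. The case $\nu=0$ gives the claim for $D\Gamma(\bar x)$. □

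## 4 Dual second-order optimality conditions

Given $v'\in-\partial C$ and $v''\in-\partial Q$, we call $(y^*,z^*)\in C^+\times Q^+$ *admissible* if it is nonzero and $\langle y^*,v'\rangle=\langle z^*,v''\rangle=0$. The set $K^2(S,\bar x,v)$ can be nonconvex even when $S$ is convex [4, Example 3.35], so we work with its convex subsets. When $S=X$, one may take $M=X$ below.

**Proposition 4** *Let $\bar x$ be a local weak $l$-minimal point of $F$ on $B$. Let $\Gamma\in\{F,\operatorname{Epi}_CF\}$ and $\Delta\in\{G,\operatorname{Epi}_QG\}$ move smoothly at $\bar x$. Let $v\in X$, $v'\in-\partial C$ and $v''\in-\partial Q$.*

*(i) Let $\rho\in[\rho_m,1)$ and $\sigma\in[\rho_{m'},1)$. For every convex set $M\subset K^2(S,\bar x,v)$, there is an admissible pair such that*
$$\langle y^*,w'\rangle+\langle z^*,w''\rangle\ge0\tag{10}$$
*for all $w\in M$, $w'\in D^2_\rho\Gamma(\bar x,v,v')(w)$ and $w''\in D^2_\sigma\Delta(\bar x,v,v'')(w)$.*

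*(ii) For every convex set $M\subset K''(S,\bar x,v)$, there is an admissible pair satisfying (10) for all $w\in M$, $w'\in D''\Gamma(\bar x,v,v')(w)$ and $w''\in D''\Delta(\bar x,v,v'')(w)$. For $(v,v',v'')=0$, this is the first-order rule.*

*Proof* (i) We follow the separation argument of [16], with Proposition 3 in place of the convexity assumption. Let $\Sigma$ be the set of pairs $(w',w'')$ in the statement, and put
$$O:=(\mathbb Rv'-\operatorname{int}C)\times(\mathbb Rv''-\operatorname{int}Q).$$
This is an open convex cone. It does not contain $0$, because $v'\in-\partial C$ and $C$ is pointed.

Suppose that $(w',w'')\in O\cap\operatorname{conv}\Sigma$. By Proposition 3(i) and the convexity of $M$, there is a single $w\in M$ with
$$w'\in D^2\Gamma(\bar x,v,v')(w),\qquad w''\in D^2\Delta(\bar x,v,v'')(w).$$
Choose $x_n=\bar x+t_nv+t_n^2w_n\in S$ with $t_n\downarrow0$ and $w_n\to w$. Write $w'=rv'-c$ with $c\in\operatorname{int}C$. By the Lipschitz property, for some $\delta_n\to0$ and all large $n$,
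$$F(\bar x)\subset F(x_n)+C-(t_n+rt_n^2)v'+t_n^2(c+\delta_n\mathbb B)\subset F(x_n)+\operatorname{int}C.$$
In the same way, $G(\bar x)\subset G(x_n)+\operatorname{int}Q$. Since $G(\bar x)$ meets $-Q$, so does $G(x_n)$. Thus $x_n\in B$, which contradicts minimality.

Separate $O$ from $\operatorname{conv}\Sigma$, or from $\{0\}$ if $\Sigma$ is empty. We obtain a nonzero pair $(y^*,z^*)$ that is nonpositive on $O$ and nonnegative on $\Sigma$. The first property makes it admissible, and the second is (10).

(ii) Use Proposition 3(iii), and replace $t_n^2$ by $t_ns_n$. □

**Remark 2** Suppose that the data move smoothly and that the relevant tangent set of $S$ is convex. By Proposition 4, the assumption that the derivative has a convex image can be deleted from [16, Proposition 8 and Corollary 1]. It can be deleted from [16, Proposition 7] when $m,m'\le2$. This covers two objectives and at most two constraint components, with values of any shape.

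The next example shows that smooth motion cannot be omitted, even in the plane.

**Example 2** Let $S=X=Z=\mathbb R$, $Q=\mathbb R_+$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, and
$$F(x):=\{(-2x^2,x^2),(x^2,-2x^2)\},\qquad G(x):=\{-x^2\}.$$
Then $0$ is a local weak $l$-minimal point. Both $(-2,1)$ and $(1,-2)$ belong to $D^2F(0,1,0)(0)$, and $-1\in D^2G(0,1,0)(0)$. Adding the two instances of (10) gives $y_1^*+y_2^*+2z^*\le0$. No admissible pair satisfies this.

## 5 Sharpness of the conditions

Let $m\ge2$, so that $\kappa=m-1$. Since $C$ is closed and pointed, $C^+$ contains a basis of $Y^*$. In the corresponding coordinates, $Y=\mathbb R^m$ and $C\subset\mathbb R^m_+$. Let $\mathbf e_1$ be the first coordinate vector. For $\varepsilon>0$, put
$$\Omega:=\Big\{y:\sum_{i=1}^m\sqrt{|y_i|}\le1\Big\},\qquad g:=(0,\varepsilon,\dots,\varepsilon),$$
$$\Theta_\varepsilon(x):=\mathbf e_1+x^2g+(1+x)^2\Omega\qquad(x\in\mathbb R).$$
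Then $0\in\Theta_\varepsilon(0)$. By Example 1(a), both $\Theta_\varepsilon$ and $\operatorname{Epi}_C\Theta_\varepsilon$ move smoothly at $0$.

**Lemma 4** *Let $\rho\in[0,1)$ and $\theta:=\theta(\rho)$.*

*(i) If $\varepsilon\ge\kappa^{-2}$, then $\Theta_\varepsilon(x)\cap-\operatorname{int}C=\emptyset$ for $|x|<1$. If $\varepsilon>\kappa^{-2}$, then $\Theta_\varepsilon(x)\cap-C=\emptyset$ for $0<|x|<1$.*

*(ii) $0\in D\Theta_\varepsilon(0)(1)$ and $g+\theta\Omega\subset D^2_\rho\Theta_\varepsilon(0,1,0)(0)$.*

*(iii) If $\varepsilon<\theta/\kappa$, then no nonzero linear functional is nonnegative on $g+\theta\Omega$.*

*Proof* (i) Let $y\in(1+x)^2\Omega$ and $\mathbf e_1+x^2g+y\in-C$. Then $y_1\le-1$ and $y_i\le-\varepsilon x^2$ for $i\ge2$. Hence
$$1+x\ge\sum_i\sqrt{|y_i|}\ge1+\kappa\sqrt\varepsilon\,|x|.$$
The second inequality is strict if the point lies in $-\operatorname{int}C$. Both assertions follow.

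(ii) Subadditivity of the square root gives $r^2\Omega+s^2\Omega\subset(r+s)^2\Omega$ for $r,s\ge0$. In particular, $\Theta_\varepsilon(0)+t^2g\subset\Theta_\varepsilon(t)$ for $t\ge0$, which proves the first claim.

Let $y\in\Omega$ and $w':=g+\theta y$. Since $(1-\rho^2)\theta=(1-\rho)^2$,
$$\begin{aligned}\Theta_\varepsilon(\rho t)-\rho^2t^2w'&=\mathbf e_1+(1+\rho t)^2\Omega+(1-\rho)^2t^2y-t^2\theta y\\&\subset\mathbf e_1+(1+t)^2\Omega-t^2\theta y=\Theta_\varepsilon(t)-t^2w'.\end{aligned}$$
So the excess in Definition 5 is zero.

(iii) The convex hull of $\Omega$ is the unit ball of $\ell_1^m$, and $\|g\|_1=\kappa\varepsilon<\theta$. Thus $0$ is interior to $\operatorname{conv}(g+\theta\Omega)$. □

**Proposition 5** *Let $(Y,C)$ and $(Z,Q)$ be as in Sect. 2, and let $\rho,\sigma\in[0,1)$. Suppose that $\rho<\rho_m$ or $\sigma<\rho_{m'}$. Then, with $S=X=\mathbb R$, there are maps $F$ and $G$ of the form in Example 1(a), with $f$ and $r$ polynomials of degree at most two, such that:*

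*(a) $0$ is a local weak $l$-minimal point of $F$ on $B$;*

*(b) $0\in DF(0)(1)$ and $0\in DG(0)(1)$;*

*(c) no nonzero $(y^*,z^*)\in C^+\times Q^+$ satisfies (10) for all $w'\in D^2_\rho F(0,1,0)(0)$ and $w''\in D^2_\sigma G(0,1,0)(0)$.*

*Proof* Suppose that $\rho<\rho_m$. Then $m\ge3$ and $\kappa\theta(\rho)>1$, so we can choose
$$\kappa^{-2}<\varepsilon<\theta(\rho)/\kappa.$$
Take $F:=\Theta_\varepsilon$ and $G(x):=\{-x^2\bar q\}$ with $\bar q\in\operatorname{int}Q$. Then $B=\mathbb R$. Since $0\in F(0)$, Lemma 4(i) gives (a). Assertion (b) is clear for $G$ and follows from Lemma 4(ii) for $F$.

We have $-\bar q\in D^2_\sigma G(0,1,0)(0)$. By Lemma 4(ii), a pair satisfying (10) must obey
$$\langle y^*,w'\rangle\ge\langle z^*,\bar q\rangle\ge0\quad\text{for all }w'\in g+\theta(\rho)\Omega.$$
Lemma 4(iii) gives $y^*=0$. Then $\langle z^*,\bar q\rangle=0$, so $z^*=0$. This proves (c).

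If $\sigma<\rho_{m'}$, exchange the roles. Construct $G:=\Theta_\varepsilon$ in $(Z,Q)$, with $\varepsilon$ chosen from $\sigma$ and $m'$, and let $F(x):=\{-x^2\bar c\}$ with $\bar c\in\operatorname{int}C$. By Lemma 4(i), $0$ is an isolated point of $B$, so (a) holds. The proofs of (b) and (c) are unchanged. □

Propositions 4 and 5 together give the threshold.

**Corollary 1** *Fix $(Y,C)$ and $(Z,Q)$ as in Sect. 2, and let $\rho,\sigma\in[0,1)$. The conclusion of Proposition 4(i) holds for all problems with smoothly moving data if and only if*
$$\rho\ge1-\frac2{\dim Y}\qquad\text{and}\qquad\sigma\ge1-\frac2{\dim Z}.$$
*In particular, it holds for Taa's derivative $D^2$ throughout this class if and only if $\dim Y\le2$ and $\dim Z\le2$.*

**Remark 3** If $Y$ is instead an infinite-dimensional normed space, no delay $\rho<1$ guarantees the rule. Choose a subspace $Y_0$ of finite dimension $m$ that meets $\operatorname{int}C$, with $1-2/m>\rho$. Carry out the first construction of Proposition 5 in $(Y_0,C\cap Y_0)$. The proof shows that $y^*$ vanishes on $Y_0$, and hence at an interior point of $C$. Therefore $y^*=0$, and again $z^*=0$.

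The following example shows that the rule with the critical delay can decide minimality exactly.

**Example 3** Let $m\ge2$, $S=\mathbb R$, $F=\Theta_\varepsilon$ and $G(x)=\{-x^2\bar q\}$. Take $\rho=\rho_m$, so that $\theta(\rho)=1/\kappa$. If $\varepsilon<\kappa^{-2}$, the proof of Proposition 5(c) shows that no multipliers exist. By Proposition 4, the point $0$ is then not a local weak $l$-minimal point. If $\varepsilon\ge\kappa^{-2}$, it is one, by Lemma 4(i). On this family the rule is thus both necessary and sufficient.

Finally, we show how far the undelayed derivative can be from convex. For $v'=0$, the primal condition [16, Proposition 4(ii)] says that the values of $D^2(\operatorname{Epi}_CF)$ miss $-\operatorname{int}C$. Among the sets considered below, minimality imposes nothing more.

**Proposition 6** *Let $m\ge2$, $Y=\mathbb R\times\mathbb R^{m-1}$ and $C=\mathbb R^m_+$. Let $E\subset\mathbb R^{m-1}$ be nonempty and compact, with $E\cap-\operatorname{int}\mathbb R^{m-1}_+=\emptyset$. There are a compact set $\Omega_E\subset Y$ and a vector $g_E\in Y$ such that $0$ is a local weak $l$-minimal point on $\mathbb R$ of*
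$$F(x):=x^2g_E+(1+x)^2\Omega_E,$$
*and*
$$D^2(\operatorname{Epi}_CF)(0,1,0)(w)=\mathbb R\times(E+\mathbb R^{m-1}_+)\quad\text{for all }w\in\mathbb R.\tag{11}$$

*Proof* Inequalities between vectors are understood componentwise. Choose $c>0$ with $E\subset[-c,c]^{m-1}$. Put $h:=(2c,\dots,2c)$ and $U:=E-h$, so that $U\subset[-3c,-c]^{m-1}$. Define
$$g_E:=(0,h),\qquad\Omega_E:=\{(-(1-s)^2,s^2u):0\le s\le\tfrac12,\ u\in U\}.$$
For $|x|<1$,
$$F(x)=\{(-\alpha^2,\ x^2h+\gamma^2u):0\le\gamma\le\alpha,\ \alpha+\gamma=1+x,\ u\in U\}.\tag{12}$$

The point $(-1,0)$ lies in $F(0)$. If it also lay in $F(x)+\operatorname{int}C$, then (12) would give $\alpha>1$, hence $0\le\gamma<x$, and
$$x^2(h+u)\le x^2h+\gamma^2u<0.$$
This is impossible because $h+u\in E$. Minimality follows.

Now fix $w$ and put $x:=t+t^2w$. Let $(r,y)$ belong to the left side of (11). Testing the excess at $(-1,0)$ gives $\alpha_t,\gamma_t,u_t$ as in (12) with
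$$-1+t^2r+o(t^2)\ge-\alpha_t^2,\qquad t^2y+o(t^2)\ge x^2h+\gamma_t^2u_t.$$
The first inequality gives $\alpha_t\ge1-O(t^2)$, so $\gamma_t\le t+O(t^2)$. As $u_t\le0$, the second gives $y+o(1)\ge h+u_t$. Since $h+u_t\in E$ and $E$ is compact, $y\in E+\mathbb R^{m-1}_+$.

For the reverse inclusion, let $u,u'\in U$ and $s\ge\tau\ge0$. Then
$$s^2u+\tau^2u'-(s+\tau)^2u=\tau^2(u'-u)-2s\tau u\ge\tau^2(u'-3u)\ge0.$$
By symmetry, for all $s,\tau\ge0$ there is $u''\in\{u,u'\}$ with
$$s^2u+\tau^2u'\ge(s+\tau)^2u''.\tag{13}$$
The left side of (11) is stable under adding $C$. It therefore suffices to treat $w'=(r,h+u')$ with $r\in\mathbb R$ and $u'\in U$. We show that $d(b+t^2w',F(x)+C)=O(t^3)$, uniformly in $b=(-(1-s)^2,s^2u)\in\Omega_E$.

If $s\ge1/4$, the coordinates of $b$ are bounded above by a fixed negative number. Hence $b+t^2w'\ge(1+x)^2b+x^2g_E$ for all small $t$, and the distance is zero.

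If $s\le1/4$, put $\tau:=x-|r|t^2$, $\alpha:=1-s+|r|t^2$ and $\gamma:=s+\tau$. For small $t$ we have $\tau\ge0$, and $\alpha,\gamma$ satisfy the conditions in (12). Moreover,
$$-(1-s)^2+t^2r\ge-\alpha^2.$$
Both $x^2$ and $\tau^2$ equal $t^2+O(t^3)$, so (13) gives
$$s^2u+t^2(h+u')\ge x^2h+\gamma^2u''+O(t^3).$$
This is the required estimate, and (11) follows. □

## 6 Conclusion

For compact-valued Lipschitzian data that move smoothly in finite-dimensional image spaces, and over convex sets of tangent directions, the convexity assumption of [16] is unnecessary in the first-order and asymptotic second-order rules. In the parabolic rule it can be dropped throughout the class precisely when both image spaces have dimension at most two. In dimension $m\ge3$, the rule is restored by the delay $1-2/m$, which divides the curvature sets by $m-1$, and by no smaller delay. We have not treated motions that are only $C^{1,1}$, or the lower derivatives of [16].
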